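# How Many Leaders Does Recency Modulation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Radanovic et al. (2019) learn to collaborate with a slowly adapting agent by averaging $\Gamma$ regularized leaders, one for each window of at most $\Gamma$ past episodes. We ask how many leaders are needed if each may have its own regularizer and any nonincreasing weights on the last $\Gamma$ episodes. Suppose the other agent changes its policy by at most $\rho$ per episode. In the single-state problem with $n$ actions, where $\ln\Gamma\le n\le e^{\sqrt\Gamma}$, we show that the best average of $J$ leaders has per-episode regret

$$\Theta\left(\rho\sqrt{\frac{\ln n}{\Gamma}\Big(1+\frac{\ln\Gamma}{J}\Big)}\right).$$

Thus $\Theta(\ln\Gamma)$ leaders are necessary and sufficient for the optimal rate. Our algorithm uses binomial weights. In every mixing two-agent MDP, it retains the guarantees of Radanovic et al. with exponentially fewer leaders. We also show that, even with two actions, no bounded number of leaders attains the optimal rate.

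## 1 Introduction

An agent whose partner keeps adapting has reason to forget old observations. It may also be required to forget them, for example by a limit on data retention. The simplest approach is to follow the regularized leader on the last $\Gamma$ episodes. Against an arbitrary partner, this suffers constant regret per episode, however large $\Gamma$ is (Schneider and Vodrahalli, 2024).

The algorithm ExpDRBias of Radanovic et al. (2019) adds a second step, called *recency modulation*. It computes a leader for every window length from $1$ to $\Gamma$ and plays their average. Schneider and Vodrahalli (2024) showed that averaging over all window lengths gives per-episode regret $O(\sqrt{\ln n/\Gamma})$. They also showed that no algorithm with recall $\Gamma$ does better.

So one flat window fails, while $\Gamma$ flat windows are optimal. We study what lies between them. Can one well-shaped window replace the averaging? If it cannot, how many windows are needed?

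### 1.1 Overview of Our Approach

Recency modulation works because each window hands its contents to the next longer window after every episode. We let each leader hand over only a fraction of its contents. The regret still telescopes, and $\ln\Gamma$ stages suffice to make the weight beyond lag $\Gamma$ negligible.

The lower bound sets two requirements against each other. A leader that puts much weight on the latest episode is misled by payoffs that tend to reverse. A leader that puts little weight on it is slow to abandon an action that turns bad. Normally a slow leader has first profited from that action. We show that, with a finite window, the partner can hide the action throughout its profitable phase.

**Contributions.**

- We give an algorithm with $J\le\ln\Gamma$ leaders and bound its regret in two-agent MDPs (Theorem 1).
- We prove lower bounds for all averages of $J$ leaders (Theorem 2).
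- The bounds match up to absolute constants when $n\ge\ln\Gamma$, and also when $J=1$ (Theorem 3).

For two actions, our results place the required number of leaders between $\Omega(\ln\ln\Gamma)$ and $O(\ln\Gamma)$. We do not close this gap.

## 2 The Setting

We use the model of Radanovic et al. (2019). Agents $\mathcal A_1$ and $\mathcal A_2$ act in a known finite MDP with a common reward in $[0,1]$. In episode $t$ they commit to stationary policies $\pi^1_t$ and $\pi^2_t$, which are revealed afterwards. Agent $\mathcal A_1$ has $n\ge2$ actions, and $\mathcal P$ is the simplex over them.

### 2.1 Objective

Let $\eta_t(\pi)$ and $d_{\pi,t}$ be the average reward and the stationary distribution of the pair $(\pi,\pi^2_t)$. The regret of $\mathcal A_1$ is

$$R(T)=\sup_\pi\sum_{t=1}^T\big[\eta_t(\pi)-\eta_t(\pi^1_t)\big].$$

### 2.2 Policy Changes, Mixing and $Q$-values

The policy change magnitude of $\mathcal A_i$ is $\rho_i=\sup_{t>1,s}\|\pi^i_t(s)-\pi^i_{t-1}(s)\|_1$. The influence $I_2\in[0,1]$ is the Lipschitz constant of the transition matrix as a function of $\pi^2$, in the maximal row-sum norm.

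We assume that every policy pair contracts $\ell_1$ distances between state distributions by the factor $e^{-1/\omega}$, and write $\kappa=1/(1-e^{-1/\omega})$. Let $Q_t(s)\in\mathbb R^n$ be the vector of average-reward $Q$-values of $\pi^1_t$ against $\pi^2_t$. Set $Q_t=0$ for $t\le0$.

We use the following facts from Radanovic et al. (2019, Lemmas 2, 6, 15 and 16, and Proposition 1). The bounds on differences hold for $t\ge2$.

$$\eta_t(\pi)-\eta_t(\pi^1_t)=\sum_s d_{\pi,t}(s)\,\langle\pi(s)-\pi^1_t(s),Q_t(s)\rangle,\tag{1}$$

$$\|d_{\pi,t}-d_{\pi,t-1}\|_1\le\kappa I_2\rho_2,\tag{2}$$

$$\|Q_t\|_{\max}\le3\kappa,\qquad\|Q_t-Q_{t-1}\|_{\max}\le18\kappa^2\max\{\rho_1,\rho_2\}.\tag{3}$$

### 2.3 Leaders and Rules

**Definition 1.** A *leader* with recall $\Gamma$ consists of weights $g_1\ge\dots\ge g_\Gamma\ge0$ with $g_1>0$, a learning rate $\epsilon>0$, and a continuous, strictly concave regularizer $\mathcal R$ on $\mathcal P$. In episode $t$ and state $s$ it outputs

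$$\arg\max_{x\in\mathcal P}\ \Big\langle x,\sum_{k=1}^\Gamma g_kQ_{t-k}(s)\Big\rangle+\frac{\mathcal R(x)}\epsilon .$$

The weighted sum is the leader's *score*. A *$(J,\Gamma)$-rule* plays a fixed convex combination of the outputs of at most $J$ leaders. Each leader may have its own weights, learning rate and regularizer.

ExpDRBias is a $(\Gamma,\Gamma)$-rule, with weights of the form $(2,1,\dots,1,0,\dots,0)$.

We compare rules on MDPs with one state, where drifting transitions play no role. There, $Q_t$ differs from the expected reward vector $\mathbf r_t$ by a multiple of the all-ones vector. We may therefore use $\mathbf r_t$ in place of $Q_t$, both in the leaders and in (1). Define

$$\mathrm{Rate}(J,\Gamma,n,\rho)=\inf_{(J,\Gamma)\text{-rules}}\ \sup\ \limsup_{T\to\infty}\frac{R(T)}T .$$

The supremum is over single-state MDPs in which $\mathcal A_1$ has $n$ actions, and over policy sequences of $\mathcal A_2$ with $\rho_2\le\rho$. Throughout, $\Gamma\ge50$ and $0<\rho\le2$. The case $\rho=2$ is the ordinary experts problem.

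## 3 Learning Algorithm

We call our algorithm *experts with binomial recency bias* (ExpBinBias). Fix an integer $1\le J\le\ln\Gamma$ and a learning rate $\epsilon$. Let $\mathcal R$ be 1-strongly concave with respect to $\|\cdot\|_1$, with minimum $0$ and maximum $\Delta$. For the entropy, $\Delta=\ln n$.

**Binomial Weights.** Put $p=12\ln\Gamma/\Gamma$, which is at most $1$, and

$$w^j_k=\Pr[\mathrm{Bin}(k,p)<j],\qquad k\ge0,\quad 0\le j\le J.$$

Then $w^0_k=0$, and for $j,k\ge1$ we have $w^j_0=1$ and $w^j_k=(1-p)w^j_{k-1}+pw^{j-1}_{k-1}$. Hence the *ideal scores* $Y^j_t=\sum_{k\ge0}w^j_kQ_{t-k}$ satisfy $Y^0_t=0$ and

$$Y^j_t=Q_t+(1-p)\,Y^j_{t-1}+p\,Y^{j-1}_{t-1},\qquad 1\le j\le J.\tag{4}$$

The first leader discounts geometrically. Taking $p=1$ would give flat windows of all lengths up to $J$.

**Truncation.** The ideal scores involve the current $Q$-values and those older than $\Gamma$ episodes. We replace all of these by $Q_{t-1}$:

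$$\hat Y^j_t=\Big(1+\sum_{k>\Gamma}w^j_k\Big)Q_{t-1}+X^j_t,\qquad X^j_t=\sum_{k=1}^\Gamma w^j_kQ_{t-k}.$$

> **Algorithm 1: ExpBinBias**
>
> Initialize $X^j_1=0$ for all $j$, and keep $X^0_t=0$. In each episode $t$:
>
> 1. For all $s$ and $1\le j\le J$, compute $x^j_t(s)=\arg\max_{x\in\mathcal P}\langle x,\hat Y^j_t(s)\rangle+\mathcal R(x)/\epsilon$.
> 2. Commit to $\pi^1_t=\frac1J\sum_{j=1}^Jx^j_t$.
> 3. Observe $\pi^2_t$ and compute $Q_t$.
> 4. Set $X^j_{t+1}=w^j_1Q_t+(1-p)X^j_t+pX^{j-1}_t-w^j_{\Gamma+1}Q_{t-\Gamma}$.

Given $Q_t$, an update takes $J$ maximizations and $O(J)$ vector operations per state. ExpDRBias takes $\Gamma$ maximizations per state.

## 4 Theoretical Analysis of ExpBinBias

Write $D_T=\sum_{t=1}^T\|Q_t-Q_{t-1}\|_{\max}^2$.

### 4.1 The Effect of Truncation

The first lemma shows that the policy changes gradually and that the truncated scores track the ideal ones.

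**Lemma 1.** *ExpBinBias is a $(J,\Gamma)$-rule with $\rho_1\le18\kappa\epsilon$. Moreover, for every $j$,*

$$\sum_{t=1}^T\|Y^j_t-\hat Y^j_t\|_{\max}^2\le4D_T .$$

*Proof.* See Appendix A. ∎

### 4.2 Regret Analysis

**Theorem 1.** *The regret of ExpBinBias satisfies*

$$R(T)\le\frac\Delta\epsilon\Big(1+\frac{12\,T\ln\Gamma}{J\,\Gamma}\Big)+2\epsilon D_T+\kappa I_2\rho_2T\Big(\frac\Delta\epsilon+\frac{\kappa\Gamma}2\Big).$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *Let $J=\lfloor\ln\Gamma\rfloor$, $\epsilon=\Gamma^{-1/4}$, $\Gamma\le T$ and $\rho_2\le k\epsilon$. Then*

$$R(T)=O\big(T\,\Gamma^{-3/4}+I_2\,\rho_2\,T\,\Gamma\big),$$

*with constants that depend only on $\Delta$, $\kappa$ and $k$.*

*Proof.* Lemma 1 and (3) give $D_T=O(1+T\epsilon^2)$. Substitute this into Theorem 1 and use $\Gamma^{1/4}\le T\Gamma^{-3/4}$. ∎

This is the order of the bound in Theorem 1 of Radanovic et al. (2019). Their guarantees on the regret and on the joint return in smooth MDPs follow from that bound. They therefore hold with $O(\ln T)$ leaders.

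**Corollary 2.** *For $1\le J\le\ln\Gamma$,*

$$\mathrm{Rate}(J,\Gamma,n,\rho)\le10\rho\sqrt{\frac{\ln n\,\ln\Gamma}{J\,\Gamma}} .$$

*Proof.* With one state, $I_2=0$. The proof of Theorem 1 applies with $\mathbf r_t$ in place of $Q_t$, and then $D_T\le1+\rho^2T$. With the entropy as regularizer, the rate is at most $12\ln n\ln\Gamma/(\epsilon J\Gamma)+2\epsilon\rho^2$. Minimizing over $\epsilon$ gives the claim. ∎

## 5 Hardness Result

We now fix an arbitrary $(J,\Gamma)$-rule with mixing coefficients $\nu_j$. For a set $H$ of leaders, write $\nu(H)=\sum_{j\in H}\nu_j$.

### 5.1 Reduction to Payoff Sequences

Give $\mathcal A_2$ an idle action with reward $1/2$. Also give it one action for each $z\in\{0,1\}^n$, with reward $z_a$ when $\mathcal A_1$ plays $a$.

Take any sequence of *payoffs* $u_t\in[-1,1]^n$. Let $\mathcal A_2$ idle with probability $1-\rho/2$, and otherwise draw $z$ with mean $(\mathbf 1+u_t)/2$. Then $\rho_2\le\rho$ and $\mathbf r_t=\frac12\mathbf 1+\frac\rho4u_t$.

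Normalize the weights of each leader to sum to one, absorbing the factor into its learning rate. For $t>\Gamma$, leader $j$ then outputs

$$\phi_j\Big(\sum_{k=1}^\Gamma g^j_ku_{t-k}\Big),\qquad\phi_j=\nabla\Psi_j:\mathbb R^n\to\mathcal P .$$

Here $\Psi_j$ is the rescaled value of the maximization in Definition 1. It is convex, and it is differentiable because the maximizer is unique.

Let $\xi>0$ be any upper bound on the limiting per-episode regret of the rule over all payoff sequences, measured in units of $u_t$. A lower bound on $\xi$, multiplied by $\rho/4$, bounds the rule's regret rate from below. By the reverse Fatou lemma, $\xi$ also bounds the limiting expected regret on random sequences.

**Lemma 2.** *For every $y\in[-1,1]^n$,*

$$\sum_j\nu_j\big(\max_ay_a-\langle\phi_j(y),y\rangle\big)\le\xi .$$

*In particular, for $\gamma>0$, the vector $\nu_j\phi_j(y)$ has mass at most $\xi/\gamma$ on the actions whose score is at least $\gamma$ below the maximum.*

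*Proof.* The sum is the per-episode regret on the constant sequence $u_t=y$. All its terms are nonnegative, so the second claim follows from Markov's inequality. ∎

### 5.2 The Cost of a Large First Weight

**Lemma 3.** *Let $q=\lfloor\log_2n\rfloor$. If $g^j_1\ge b>0$ for all $j\in H$, then*

$$\xi\ge\frac{\nu(H)}{64}\min\{1,\sqrt{qb}\}.$$

*Proof.* See Appendix C. ∎

### 5.3 The Cost of a Small First Weight

Define

$$\theta=\frac{\ln\Gamma}{40\,\Gamma},\qquad F_j(L)=\sum_{k\le L}g^j_k,\qquad E_j=\sum_kg^j_ke^{\theta k},$$

where $g^j_k=0$ for $k>\Gamma$.

Consider a *decoy* action that pays slightly more than a reference action for $L$ episodes and then pays much less. We hide its good phase behind a penalty proportional to $e^{-\theta t}$. An exponential is an eigenfunction of every convolution, so the penalty fades from every score at the same rate $\theta$. Because recall is bounded, the penalty only has to last $2\Gamma$ episodes, over which it varies by the factor $\Gamma^{1/20}$.

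A slow leader therefore discovers the decoy just as it turns bad. With several staggered decoys, this happens to the same leader repeatedly. The other leaders can profit from only one decoy at a time.

**Lemma 4.** *Let $\Gamma$ exceed a suitable absolute constant, and assume $J\le\ln\Gamma$ and $\xi\le\Gamma^{-1/5}$. Let $1\le B\le\ln^2\Gamma$, and let $m,\ell,L$ be integers with*

$$1\le m\le n-1,\qquad\ell\ge2/\theta,\qquad(m+1)\ell\le L\le\Gamma .$$

*Suppose that a leader $j$ in a set $H$ satisfies*

*(i) $F_i(L)/E_i\le F_j(L)/E_j$ for all $i\in H$, and*

*(ii) $F_j(2\ell)\le F_j(L)/(10B)$.*

*Then*

$$\nu_j\,\frac{Bm\ell}L\le2\nu(H^c)+\Gamma^{-1/20}.\tag{5}$$

*Proof.* See Appendix D. ∎

### 5.4 Main Results

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $2\le n\le e^{\sqrt\Gamma}$,*

$$\mathrm{Rate}(J,\Gamma,n,\rho)\ge c\,\rho\,K\sqrt{\ln n/\Gamma}$$

*holds with each of the following values of $K$:*

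*(a) $K=\sqrt{1+\min\{n,\ln\Gamma\}/J}$;*

*(b) $K=\sqrt{\ln\Gamma}$, if $J=1$;*

*(c) $K=801^{-J}(\ln\Gamma)^{1/4}$.*

*Proof.* We show that $\xi=\Omega(K\sqrt{\ln n/\Gamma})$. Every use of Lemma 3 below has $b=O(\ln\Gamma/\Gamma)$, so $qb=O(1)$. The lemma then gives $\xi=\Omega(\nu(H)\sqrt{b\ln n})$.

All leaders have $g^j_1\ge1/\Gamma$, so $\xi=\Omega(\sqrt{\ln n/\Gamma})$. This settles every case with $K=O(1)$, including bounded $\Gamma$ and $J>\ln\Gamma$. The claimed bounds on $\xi$ are $O(\Gamma^{-1/4}\sqrt{\ln\Gamma})$, so they also hold if $\xi>\Gamma^{-1/5}$. We may therefore assume the standing hypotheses of Lemma 4.

(a) Put $N=\min\{n,\ln\Gamma\}$. We may assume $N\ge480$, since otherwise $K=O(1)$. Choose

$$L=\Gamma,\qquad m=\lfloor N/160\rfloor-1,\qquad\ell=\lfloor\Gamma/(m+1)\rfloor,\qquad B=12J .$$

For large $\Gamma$ these values are admissible, and $m\ell\ge\Gamma/2$.

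Take any leader with $\nu_j\ge1/(2J)$ and let $H=\{j\}$. Condition (i) is trivial. The left side of (5) is at least $3$, so (5) is false and (ii) must fail. Hence

$$2\ell g^j_1\ge F_j(2\ell)>\frac1{120J},\qquad\text{so}\qquad g^j_1=\Omega\Big(\frac N{J\Gamma}\Big).$$

The leaders with $\nu_j\ge1/(2J)$ have total coefficient at least $1/2$. Applying Lemma 3 to them proves (a).

(b) Choose $L=\Gamma$, $\ell=\lceil2/\theta\rceil$, $m=B=1$ and $H=\{1\}$. Now (5) reads $\ell/\Gamma\le\Gamma^{-1/20}$, which is false for large $\Gamma$. So (ii) fails, and $g^1_1>1/(20\ell)=\Omega(\ln\Gamma/\Gamma)$. Apply Lemma 3.

(c) Call a leader *slow* if $g^j_1\le b$, where $b=\sqrt{\ln\Gamma}/(200\,\Gamma)$. Let $H$ be any nonempty set of slow leaders. Choose $j\in H$ and $1\le L\le\Gamma$ to maximize $F_j(L)/(E_j\sqrt L)$. Then (i) holds.

Comparing with the pair $(j,\Gamma)$ gives

$$b\sqrt L\ge F_j(L)/\sqrt L\ge1/\sqrt\Gamma ,$$

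so $L\ge40000\,\Gamma/\ln\Gamma$. Thus $\ell=\lfloor L/200\rfloor$ satisfies $\ell\ge L/400\ge2/\theta$.

Comparing with the pair $(j,2\ell)$ gives $F_j(2\ell)\le\sqrt{2\ell/L}\,F_j(L)\le F_j(L)/10$. So Lemma 4 applies with $m=B=1$, and

$$\nu_j\le800\big(\nu(H^c)+\Gamma^{-1/20}\big).$$

Start with the set of all slow leaders, and repeatedly remove the leader found in this way. Each removal multiplies $\nu(H^c)+\Gamma^{-1/20}$ by at most $801$, and the final value exceeds $1$. The leaders that are not slow therefore have total coefficient at least $801^{-J}-\Gamma^{-1/20}$.

If $801^{-J}\ge2\Gamma^{-1/20}$, apply Lemma 3 to these leaders. Otherwise $K=O(1)$. ∎

**Theorem 3.** *Let $2\le n\le e^{\sqrt\Gamma}$, and suppose that $n\ge\ln\Gamma$ or $J=1$. Then, with absolute constants,*

$$\mathrm{Rate}(J,\Gamma,n,\rho)=\Theta\left(\rho\sqrt{\frac{\ln n}\Gamma\Big(1+\frac{\ln\Gamma}J\Big)}\right).$$

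*Proof.* The upper bound is Corollary 2 with $\min\{J,\lfloor\ln\Gamma\rfloor\}$ leaders. The lower bound is Theorem 2(a) or (b). ∎

In particular, the number of leaders in Corollary 1 has the right order for matching ExpDRBias. Take one state, $n=\lceil\ln\Gamma\rceil$ and $\rho=\Gamma^{-1/4}\sqrt{\ln n}$. With the entropy, Theorem 1 of Radanovic et al. (2019) gives the rate $O(\Gamma^{-3/4}\ln n)$. By Theorem 3, this is optimal among rules with recall $\Gamma$, and any rule that attains it has $\Omega(\ln\Gamma)$ leaders.

## 6 Related Work

**Learning with Bounded Recall.** The closest work is that of Schneider and Vodrahalli (2024). They prove that a mean-based learner on a flat window has per-round regret at least $1/18-o(1)$, and that stationary rules which ignore the order of the window also fail. Their optimal stationary algorithm, AverageRestart, averages $\Gamma$ runs of a base learner. Zapechelnyuk (2008) gave an earlier counterexample for better-reply dynamics. These results do not cover general nonincreasing weights or bound the number of windows. We attain the optimal rate with $O(\ln\Gamma)$ leaders and determine the cost of using fewer.

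**Experts Learning in MDPs.** Running an experts algorithm on $Q$-values in each state is due to Even-Dar et al. (2009). Using the previous observation as a prediction follows Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015). Our treatment of the drifting distributions $d_{\pi,t}$ by summation by parts parallels the weighted-regret analysis of Erez et al. (2023). The idle action in Section 5.1 adapts a device from the hardness proof of Radanovic et al. (2019).

**Adaptive Regret.** Hazan and Seshadhri (2009) and Daniely et al. (2015) also combine logarithmically many learners. Their learners restart on a schedule and are weighted by a second learning algorithm. Our rules have no clock and use fixed coefficients.

**Memory Kernels.** The cascade (4) is a discrete form of Erlang's method of stages, and is closely related to the gamma memory of de Vries and Principe (1992). Alfonsi (2023) characterizes the convolution kernels under which a weighted sum cannot turn negative between inputs. His condition excludes nontrivial kernels of bounded support. Lemma 4 exploits a related sign change, quantitatively and for several kernels at once.

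## 7 Conclusion

Recency modulation can be carried out with logarithmically many leaders. With at least $\ln\Gamma$ actions, fewer leaders do not suffice. A single well-shaped window loses exactly a factor of order $\sqrt{\ln\Gamma}$, even with two actions.

Our lower bounds concern fixed averages of leaders with nonincreasing weights. They do not cover signed weights or rules that combine several scores nonlinearly. The exact number of leaders needed for a fixed number of actions also remains open.

## Appendices

Appendices A and B prove the upper bound. Appendices C and D prove the two lemmas behind the lower bound.

In Appendices A and B, let $\Psi(y)=\max_{x\in\mathcal P}\langle x,y\rangle+\mathcal R(x)/\epsilon$. We use the standard duality between strong convexity and smoothness (Shalev-Shwartz, 2012). It states that $\nabla\Psi(y)$ is the maximizer, that $\nabla\Psi$ is $\epsilon$-Lipschitz from $\ell_\infty$ to $\ell_1$, and that

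$$\Psi(y')\le\Psi(y)+\langle\nabla\Psi(y),y'-y\rangle+\tfrac\epsilon2\|y'-y\|_\infty^2 .\tag{6}$$

### A Proof of Lemma 1

**The tail.** By Markov's inequality,

$$w^j_k\le2^J\,\mathbb E\,2^{-\mathrm{Bin}(k,p)}=2^J(1-p/2)^k\le\Gamma e^{-pk/2}.$$

For $k>\Gamma$, the factor $e^{-pk/4}$ is at most $\Gamma^{-3}$ and also at most $e^{-k/\Gamma}$. Hence

$$\sum_{k>\Gamma}k\,w^j_k\le\Gamma^{-2}\sum_{k\ge1}ke^{-k/\Gamma}=\frac{\Gamma^{-2}}{4\sinh^2(1/(2\Gamma))}\le1 .\tag{7}$$

**Policy changes.** Leader $j$ has weights $g_1=1+w^j_1+\sum_{k>\Gamma}w^j_k\le3$ and $g_k=w^j_k$ for $2\le k\le\Gamma$. These are nonincreasing, so the algorithm is a $(J,\Gamma)$-rule. With $g_{\Gamma+1}=0$,

$$\hat Y^j_t-\hat Y^j_{t-1}=g_1Q_{t-1}-\sum_{k=1}^\Gamma(g_k-g_{k+1})Q_{t-1-k}.$$

By (3), every entry is at most $2g_1\cdot3\kappa\le18\kappa$ in absolute value. The Lipschitz property of $\nabla\Psi$ gives $\rho_1\le18\kappa\epsilon$.

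**Score errors.** Put $\delta_t=\|Q_t-Q_{t-1}\|_{\max}$, which is zero for $t\le0$. We have

$$Y^j_t-\hat Y^j_t=(Q_t-Q_{t-1})+\sum_{k>\Gamma}w^j_k(Q_{t-k}-Q_{t-1}),$$

and therefore

$$\|Y^j_t-\hat Y^j_t\|_{\max}\le\delta_t+\sum_{k>\Gamma}w^j_k\sum_{i=1}^{k-1}\delta_{t-i}.$$

Each delayed sequence $(\delta_{t-i})_{t\le T}$ has Euclidean norm at most $\sqrt{D_T}$. By the triangle inequality and (7), the sequence of errors has Euclidean norm at most $2\sqrt{D_T}$. ∎

### B Proof of Theorem 1

Fix a policy $\pi$ and a state $s$, and suppress $s$ for now. The function $\Phi(y)=\Psi(y)-\langle\pi,y\rangle$ is convex and satisfies

$$\Phi(0)=\Delta/\epsilon,\qquad0\le\Phi(y)\le\Delta/\epsilon+2\|y\|_\infty,\qquad\nabla\Phi(\hat Y^j_t)=x^j_t-\pi .$$

Let $Z^j_t=(1-p)Y^j_{t-1}+pY^{j-1}_{t-1}$, so that $Y^j_t-Z^j_t=Q_t$ by (4). Convexity and (6) give

$$\Phi(Z^j_t)\ge\Phi(\hat Y^j_t)+\langle x^j_t-\pi,Z^j_t-\hat Y^j_t\rangle,$$

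$$\Phi(Y^j_t)\le\Phi(\hat Y^j_t)+\langle x^j_t-\pi,Y^j_t-\hat Y^j_t\rangle+\tfrac\epsilon2\|Y^j_t-\hat Y^j_t\|_\infty^2 .$$

Subtracting, and applying convexity to $\Phi(Z^j_t)$, we obtain

$$\langle\pi-x^j_t,Q_t\rangle\le(1-p)\Phi(Y^j_{t-1})+p\,\Phi(Y^{j-1}_{t-1})-\Phi(Y^j_t)+\tfrac\epsilon2\|Y^j_t-\hat Y^j_t\|_\infty^2 .$$

Let $\bar\Phi_t(s)=\frac1J\sum_{j=1}^J\Phi(Y^j_t(s))$ and average over $j$. The terms with factor $p$ telescope to $\frac pJ\big(\Phi(0)-\Phi(Y^J_{t-1})\big)$, which is at most $\frac{p\Delta}{J\epsilon}$. Thus

$$\langle\pi(s)-\pi^1_t(s),Q_t(s)\rangle\le\bar\Phi_{t-1}(s)-\bar\Phi_t(s)+\frac{p\Delta}{J\epsilon}+\frac\epsilon{2J}\sum_j\|Y^j_t-\hat Y^j_t\|_{\max}^2 .$$

Multiply by $d_{\pi,t}(s)$ and sum over $s$ and $t$. By (1), the left side becomes the regret against $\pi$. By Lemma 1, the last two terms contribute at most $Tp\Delta/(J\epsilon)+2\epsilon D_T$.

For the remaining terms, summation by parts and $\bar\Phi_T\ge0$ give

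$$\sum_{t=1}^T\langle d_{\pi,t},\bar\Phi_{t-1}-\bar\Phi_t\rangle\le\frac\Delta\epsilon+\sum_{t=1}^{T-1}\|d_{\pi,t+1}-d_{\pi,t}\|_1\,\|\bar\Phi_t\|_\infty .$$

The sum $\sum_{k\ge0}w^j_k$ is the expected time of the $j$-th success, which is $j/p\le\Gamma/12$. So $\|Y^j_t\|_{\max}\le\kappa\Gamma/4$ and $\|\bar\Phi_t\|_\infty\le\Delta/\epsilon+\kappa\Gamma/2$. Applying (2) completes the proof. ∎

### C Proof of Lemma 3

Assume $\nu(H)>0$, and put

$$\bar\xi=\frac\xi{\nu(H)},\qquad\Psi=\frac1{\nu(H)}\sum_{j\in H}\nu_j\Psi_j,\qquad\phi=\nabla\Psi .$$

We may assume $\bar\xi\le1/64$. By Lemma 2,

$$\langle\phi(y),y\rangle\ge\max_ay_a-\bar\xi\qquad\text{for }y\in[-1,1]^n .\tag{8}$$

**Step 1: reversing payoffs force $\phi$ to vary slowly.** Fix $y\in[-\frac12,\frac12]^n$ and $\zeta\in\{\pm1\}^n$. With independent uniform signs $\sigma_t$, let

$$u_t=y+\tfrac14(\sigma_t-\sigma_{t-1})\zeta .$$

The best action earns at least $T\max_ay_a-\frac12$. The rule's output $\pi^1_t$ is independent of $\sigma_t$. Its expected payoff in episode $t$ is therefore at most

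$$\max_ay_a-\tfrac14\,\mathbb E\big[\sigma_{t-1}\langle\pi^1_t,\zeta\rangle\big].$$

For $t>\Gamma$, the score of leader $j$ is $y+\frac14(g^j_1\sigma_{t-1}-W)\zeta$, where

$$W=\sum_{k=1}^\Gamma(g^j_k-g^j_{k+1})\,\sigma_{t-k-1}.$$

The variable $W$ is symmetric and independent of $\sigma_{t-1}$. Since the weights are nonincreasing, $|W|\le g^j_1$.

By convexity, $G_j(z)=\langle\phi_j(y+z\zeta/4),\zeta\rangle$ is nondecreasing. Using the symmetry of $W$,

$$\begin{aligned}\mathbb E\big[\sigma_{t-1}G_j(g^j_1\sigma_{t-1}-W)\big]&=\tfrac12\,\mathbb E\big[G_j(g^j_1+W)-G_j(-g^j_1-W)\big]\\&\ge\tfrac14\big[G_j(g^j_1)-G_j(-g^j_1)\big].\end{aligned}$$

The inequality holds because $g^j_1+W\ge0$ always, and $W\ge0$ with probability at least $1/2$.

Consequently $\xi\ge\frac1{16}\sum_j\nu_j\big[G_j(g^j_1)-G_j(-g^j_1)\big]$. All terms are nonnegative. Keeping those in $H$ and using $g^j_1\ge b$ gives

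$$\big\langle\phi(y+\tfrac b4\zeta)-\phi(y-\tfrac b4\zeta),\zeta\big\rangle\le16\bar\xi .\tag{9}$$

Now let $x>0$, and suppose that the segment from $y-x\zeta$ to $y+x\zeta$ lies in $[-\frac12,\frac12]^n$. Put $f(z)=\Psi(y+z\zeta)$. Divide $[-x,x]$ into $\lceil4x/b\rceil$ equal pieces and apply (9) at their midpoints. This gives $f'(x)-f'(-x)\le16\bar\xi\lceil4x/b\rceil$. By convexity,

$$\frac{f(x)+f(-x)}2-f(0)\le\frac x2\big(f'(x)-f'(-x)\big)\le8\bar\xi x\Big(1+\frac{4x}b\Big).\tag{10}$$

**Step 2: a slowly varying $\phi$ cannot select the best action.** Since $2^q\le n$, there are $\zeta^1,\dots,\zeta^q\in\{\pm1\}^n$ such that every sign pattern equals $(\zeta^1_a,\dots,\zeta^q_a)$ for some action $a$.

Let $x=4\bar\xi/q$ and $U=x\sum_{i=1}^q\sigma_i\zeta^i$, with independent uniform signs. Then $\max_aU_a=4\bar\xi$ always, and all partial sums of $U$ lie in $[-\frac12,\frac12]^n$. Applying (10) once for each summand gives

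$$\mathbb E\,\Psi(U)-\Psi(0)\le32\bar\xi^2\Big(1+\frac{16\bar\xi}{qb}\Big).$$

On the other hand, convexity, Jensen's inequality and (8) give

$$\mathbb E\,\Psi(U)\ge\mathbb E\,\Psi(U/2)+\mathbb E\,\langle\phi(U/2),U/2\rangle\ge\Psi(0)+\bar\xi .$$

Hence $1\le32\bar\xi+512\,\bar\xi^2/(qb)$. Since $32\bar\xi\le\frac12$, it follows that $\bar\xi\ge\sqrt{qb}/32$. ∎

### D Proof of Lemma 4

**The payoffs.** Put

$$h=\Gamma^{-1/10},\qquad\beta=\frac{2F_j(L)}{E_j}\le2,\qquad\gamma=\frac{hL}{2\Gamma}.$$

Define a sequence $v$ of period $3\Gamma$ by

$$v_t=\begin{cases}-h\beta e^{-\theta t}&\text{for }-2\Gamma\le t<-L,\\ h-h\beta e^{-\theta t}&\text{for }-L\le t<0\quad\text{(the good phase)},\\-Bh&\text{for }0\le t<\Gamma\quad\text{(the bad phase)}.\end{cases}$$

Since $e^{2\theta\Gamma}=\Gamma^{1/20}$, we have $-1\le v_t\le h$ for large $\Gamma$. The sequence can be positive only in the good phase.

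Actions $a=1,\dots,m$ are the decoys, with payoffs $u_t(a)=v_{t-a\ell}$. Every other action always has payoff and score $0$. There is at least one such action.

**The scores.** Let $z^i_t=\sum_kg^i_kv_{t-k}$. The weights are nonincreasing and sum to one, so $F_i(L)\ge L/\Gamma$. We need three estimates.

1. Let $-2\Gamma\le t<-\Gamma$. The window contains no episode of a good phase, so $z^i_t\le0$ for every $i$.

2. Let $-\Gamma\le t<0$ and $i\in H$. The window lies in $[-2\Gamma,0)$, and (i) gives $\beta E_i\ge2F_i(L)$. Hence
$$z^i_t\le h\big(F_i(L)-\beta E_ie^{-\theta t}\big)\le-hF_i(L)\le-\gamma .$$

3. Let $\ell\le t<2\ell$. Lags $k\le t$ fall in the bad phase, and lags $t<k\le t+L$ fall in the good phase. By (ii) and $\theta\ell\ge2$,
$$\begin{aligned}z^j_t&\ge h\big(F_j(t+L)-(B+1)F_j(t)-\beta E_je^{-\theta t}\big)\\&\ge hF_j(L)\big(1-\tfrac15-2e^{-2}\big)\ge\gamma .\end{aligned}$$

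**The payoff in one period.** Put $\delta=\xi/\gamma$, and consider a period after episode $\Gamma$. We bound all positive contributions to the rule's payoff and keep one negative contribution.

*Leaders outside $H$.* The good phases of the decoys cover at most $L+(m-1)\ell\le2L$ episodes. These leaders therefore contribute at most $2Lh\,\nu(H^c)$.

*Positive contributions of leaders in $H$.* By estimate 2, a decoy in its good phase has score at most $-\gamma$, while some action has score $0$. By Lemma 2, each such leader contributes at most $h\delta$ per episode. The total is at most $3\Gamma Jh\delta$.

*Negative contribution of leader $j$.* By estimate 3, there are $m\ell$ episodes in which some decoy has score at least $\gamma$. By estimates 1 and 2, every action that is not a decoy in its bad phase has score at most $0$. In these episodes, Lemma 2 shows that $\nu_j\phi_j$ has mass at least $\nu_j-\delta$ on actions with payoff $-Bh$.

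An action with payoff $0$ is available, so the total payoff in a period is at least $-3\Gamma\xi$. Therefore

$$m\ell Bh(\nu_j-\delta)\le2Lh\,\nu(H^c)+3\Gamma Jh\delta+3\Gamma\xi .$$

Dividing by $Lh$ and using $m\ell\le L$ gives

$$\nu_j\frac{Bm\ell}L\le2\nu(H^c)+B\delta+\frac{3\Gamma}L\Big(J\delta+\frac\xi h\Big).$$

Finally, $\Gamma/L\le\ln\Gamma$, $\xi/h\le\Gamma^{-1/10}$ and $\delta\le2\Gamma^{-1/10}\ln\Gamma$. The last two terms are thus $O(\Gamma^{-1/10}\ln^3\Gamma)$, which is at most $\Gamma^{-1/20}$ for large $\Gamma$. This proves (5). ∎
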